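\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,array}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ms}{\mathcal{M}^{\mathrm{s}}_K}
\newcommand{\Sp}{\overline{\mathcal{S}}_K}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}

\begin{document}
\begin{center}
{\Large \textbf{Optimal Importance Sampling for Several Expectations: A Simpler Proof}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
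When one importance sample is used for several expectations, its quality is measured by a criterion applied to a covariance matrix. Beh and Morio showed that a self-consistent weight matrix determines an optimal auxiliary density and maximises a concave lower bound on the error. We give a simpler proof of their full theorem, made of one variance computation and one triangle inequality in the plane. It needs no approximating densities, no limit and no distinction of cases, and it also shows that the optimal density is unique and stable. By a separate argument, we show that a self-consistent matrix exists for any coercive convex criterion whose minimum over densities exceeds its value at zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

The runs of an expensive model are usually shared between several estimation tasks. If the inputs $X\in\R^d$ have density $f$, the target is then a vector $m:=\E_f\{\psi(X)\}\in\R^K$. Importance sampling (IS) estimates it by averaging $f\psi/g$ over $n$ independent draws from an auxiliary density $g$, with covariance $C(g)/n$. To rank the densities one chooses an error criterion $\Phi$, such as the trace or the largest eigenvalue, and minimises $\Phi\{C(g)\}$.

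For $K=1$, the optimum $g\propto f|\psi|$ goes back to Kahn and Marshall \cite{KM53}, and its textbook proof compares the second moment of $f|\psi|/g$ with its squared mean \cite[Ch.~3]{RC04}. For the trace the optimum is $g\propto f\|\psi\|$ \cite{ALSCB15,LM25}. In survey sampling, Chromy \cite{Chr87} and Bethel \cite{Bet89} allocate one sample under several variance constraints. For finite populations and differentiable criteria, Imberg, Axelson-Fisk and Jonasson \cite[Prop.~1]{IAJ23} obtain by Lagrange multipliers a fixed-point condition of the kind considered below. The closest work is that of Beh and Morio \cite{BM26}, who treat densities on $\R^d$ and convex criteria that need not be differentiable. The setting, the notation and Theorem~\ref{thm:main} are theirs, and their proof is the only earlier one that we know.

\paragraph{Main result in brief.} For a positive-semidefinite matrix $M$, let $h_M:=f\sqrt{\psi^\top M\psi}$ and $Z(M):=\int h_M$. The main theorem of \cite{BM26} states that $g_M:=h_M/Z(M)$ is optimal if $M$ is a subgradient of $\Phi$ at $C(g_M)$, and that the optimal error is then the maximum of an explicit concave lower bound $\Lambda$. We derive it from two facts:
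\[
\tr\{MC(g)\}=Z(M)^2-m^\top Mm+\Var_g(h_M/g)
\qquad\text{and}\qquad
h_{M+N}=\big\|(h_M,h_N)\big\|.
\]
The first gives the lower bound and its attainment, and the second, once integrated, gives the concavity. Table~\ref{tab:summary} compares the two proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{7.4cm}>{\raggedright\arraybackslash}p{3.9cm}@{}}
\toprule
assertion & proof in \cite{BM26} & proof given here\\
\midrule
bound and optimality & Cauchy--Schwarz and Fenchel--Young inequalities, their equality cases, and a separate case for $Z(M)=0$ & one identity, \eqref{eq:id}, which combines these steps\\[3pt]
concavity of $Z^2$ & a representation of $Z^2$ as an infimum over admissible densities: mix $g_M$ with an admissible density, check that the mixture is admissible, use the convexity of $1/g$, and pass to the limit & $\int\|u\|\ge\|\int u\|$ in $\R^2$\\
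\bottomrule
\end{tabular}
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:summary}
\end{table}

\paragraph{Contributions.} There are two, and the first does not depend on the second.
\begin{enumerate}[leftmargin=*]
\item \textbf{A simpler proof.} We prove all of \cite[Thm.~3.2]{BM26} from the definitions (Theorem~\ref{thm:main}). The same identity bounds the distance from any admissible density to the optimum (Corollary~\ref{cor:stab}).
\item \textbf{The hypothesis of the theorem.} Every admissible density is dominated by some $g_M$ (Proposition~\ref{prop:dom}). This gives the existence of a minimiser without the theorems of Prokhorov and Lusin used in \cite{BM26}, and it leads to self-consistent matrices without differentiability (Proposition~\ref{prop:exist}).
\end{enumerate}

\paragraph{Organisation.} Section~\ref{sec:problem} fixes the setting. The theorem is stated in Section~\ref{sec:convex}, its hypothesis is examined in Section~\ref{sec:exist}, and Section~\ref{sec:discussion} locates the simplification. The proofs are in Appendix~\ref{app:proofs}.

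\section{The problem}\label{sec:problem}

This section recalls the setting of \cite{BM26}. We fix a probability density $f$ on $\R^d$ and a measurable map $\psi:\R^d\to\R^K$. The notation is as follows.
\begin{center}\small
\begin{tabular}{@{}ll@{}}
$\Ms$, $\Sp$ & symmetric and positive-semidefinite matrices of size $K$\\
$C\preceq C'$ & $C'-C\in\Sp$\\
$\|\cdot\|$ & Euclidean norm of a vector, operator norm of a matrix\\
$\Var_g(u)$ & variance of $u(X)$ when $X$ has density $g$\\
$\partial\Phi(C_0)$ & set of $M\in\Ms$ with $\Phi(C)-\tr\{M(C-C_0)\}\ge\Phi(C_0)$ for all $C\in\Ms$
\end{tabular}
\end{center}
Integrals are over $\R^d$, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Set
\[
m:=\int f\psi,\qquad S(g):=\int\frac{f^2\,\psi\psi^\top}{g},\qquad C(g):=S(g)-mm^\top .
\]
A probability density $g$ is admissible, written $g\in\G$, if it is positive almost everywhere on $\{f\psi\neq0\}$ and $S(g)$ is finite. In that case $C(g)$ is the covariance matrix of $f\psi/g$ under $g$, so it lies in $\Sp$. A density is optimal if it minimises $\Phi\{C(g)\}$ over $\G$. The conditions carry the same labels as in \cite{BM26}:
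\begin{itemize}[leftmargin=3.4em,itemsep=2pt]
\item[\textbf{(A1)}] $\int f\|\psi\|<\infty$.
\item[\textbf{(A2)}] On $\Sp$, the criterion $\Phi$ is real-valued and nondecreasing for $\preceq$; elsewhere on $\Ms$ it equals $+\infty$.
\item[\textbf{(A3)}] $\Phi$ satisfies (A2) and is convex and lower semicontinuous.
\item[\textbf{(A4)}] $\Phi$ satisfies (A2), is lower semicontinuous, and is coercive: $\Phi(C)\to\infty$ as $\|C\|\to\infty$.
\end{itemize}
Condition (A4) is needed only in Section~\ref{sec:exist}.

\section{The optimal density for a convex criterion}\label{sec:convex}

We define the candidate densities and the lower bound (Section~\ref{sec:family}) before stating the theorem (Section~\ref{sec:main}).

\subsection{Weighted lengths and the dual bound}\label{sec:family}

For $M\in\Sp$, let
\[
h_M:=f\sqrt{\psi^\top M\psi},\qquad Z(M):=\int h_M,\qquad g_M:=\frac{h_M}{Z(M)}\quad\text{if }Z(M)>0 .
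\]
Under (A1) we have $Z(M)\le\|M\|^{1/2}Z(I)<\infty$. The dual bound is
\begin{equation}\label{eq:Lambda}
\Lambda(M):=Z(M)^2-m^\top Mm+\inf_{C\in\Sp}\{\Phi(C)-\tr(MC)\}\ \in\ [-\infty,\infty).
\end{equation}
The infimum is by definition $-\Phi^*(M)$, where $\Phi^*$ is the convex conjugate of $\Phi$, so this is the function of \cite[Eq.~(3.3)]{BM26}.

\subsection{Optimality}\label{sec:main}

\begin{definition}[{\cite[Def.~3.1]{BM26}}]
We call $M\in\Sp$ self-consistent for $\Phi$ when $Z(M)>0$, $g_M\in\G$ and $M\in\partial\Phi\{C(g_M)\}$.
\end{definition}

\begin{theorem}[{\cite[Thm.~3.2]{BM26}}]\label{thm:main}
Under \textup{(A1)} and \textup{(A3)}, the function $\Lambda$ is concave on $\Sp$ and
\begin{equation}\label{eq:weak}
\Phi\{C(g)\}\ \ge\ \Lambda(M)\qquad\text{for all }g\in\G\text{ and }M\in\Sp .
\end{equation}
If moreover $M^\star$ is self-consistent, then $g^\star:=g_{M^\star}$ satisfies
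\begin{equation}\label{eq:strong}
\min_{g\in\G}\Phi\{C(g)\}\ =\ \Phi\{C(g^\star)\}\ =\ \Lambda(M^\star)\ =\ \max_{M\in\Sp}\Lambda(M).
\end{equation}
\end{theorem}

\paragraph{Why the theorem holds.} The ratio $h_M/g$ is the length of one IS summand $f\psi/g$ in the metric $M$. Its mean is $Z(M)$ for every admissible $g$, so the choice of $g$ acts on its second moment only through its variance, which vanishes for $g_M$. This is the classical scalar argument \cite{KM53,RC04} applied to $h_M$. The concavity of $Z^2$ has nothing to do with the choice of $g$. It is an instance of the reverse Minkowski inequality for the exponent $1/2$ \cite[Ch.~VI]{HLP52}, which at this exponent is the triangle inequality for an integral in the plane.

Keeping the variance, instead of bounding it below by zero, gives a quantitative statement.

\begin{corollary}\label{cor:stab}
Under \textup{(A1)} and \textup{(A3)}, if $M^\star$ is self-consistent, then $g^\star=g_{M^\star}$ is the only optimal density up to null sets, and for any $g\in\G$,
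\[
\Phi\{C(g)\}-\Phi\{C(g^\star)\}\ \ge\ Z(M^\star)^2\int\frac{(g^\star-g)^2}{g}.
\]
\end{corollary}

\section{From a minimiser to a self-consistent matrix}\label{sec:exist}

This section is not used in the proof of Theorem~\ref{thm:main}; it says when a self-consistent matrix is available. We leave aside the trivial case $Z(I)=0$, in which $f\psi=0$ almost everywhere. Consider the closed convex set
\[
\U:=\big\{S\in\Ms:\ \tr(MS)\ge Z(M)^2\text{ for all }M\in\Sp\big\}.
\]

\begin{proposition}\label{prop:dom}
Assume \textup{(A1)} and $Z(I)>0$. Then $S(g)\in\U$ for any $g\in\G$. Conversely, for any $S\in\U$ there is $M\in\Sp$ such that $Z(M)>0$, $g_M\in\G$ and $S(g_M)\preceq S$.
\end{proposition}

Hence nothing is lost by restricting to the family $(g_M)$, for any nondecreasing criterion. The existence of some density with $S(g)\preceq S$ is a case of Maurey's change-of-density theorem \cite{Mau74}, for the operator $v\mapsto f\,v^\top\psi$ into $L^1$; see also \cite[Sec.~7.1]{AK06}. We give a direct proof, which also identifies the form of the density. Its method, perturbing an extremal point, is standard in that theory, and it is used for diagonal matrices in \cite[Thm.~5.3]{BM26}.

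As in \cite{BM26}, a matrix $M\in\Ms$ is the gradient of $\Phi$ at $C_0$ relative to $\Sp$ if $\Phi(C)=\Phi(C_0)+\tr\{M(C-C_0)\}+o(\|C-C_0\|)$ as $C\to C_0$ in $\Sp$.

\begin{proposition}\label{prop:exist}
Assume \textup{(A1)}, \textup{(A2)} and $Z(I)>0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em,itemsep=1pt]
\item Under \textup{(A4)}, there is an optimal density of the form $g_M$.
\item If $g^\star$ is optimal and $\Phi$ has gradient $M$ at $C(g^\star)$ relative to $\Sp$, then $M\in\Sp$ and $h_M=Z(M)\,g^\star$ almost everywhere.
\item Under \textup{(A3)}, if $g^\star$ is optimal and $\Phi\{C(g^\star)\}>\Phi(0)$, then $g^\star=g_M$ almost everywhere for a self-consistent $M$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) recover Propositions~B.2 and~3.4 of \cite{BM26}. Part (c) also covers nondifferentiable criteria, such as the largest eigenvalue.

\section{Discussion}\label{sec:discussion}

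\paragraph{Where the proof is simpler.} The proof in \cite{BM26} is already short, and the ingredients of ours are classical. For the bound and its attainment, our identity is their pair of inequalities written with the remainder. The main saving is in the concavity, which takes the longest part of their proof. They deduce it from the formula $Z(M)^2=\inf_{g\in\G}\tr\{MS(g)\}$, and this infimum need not be attained: if $\psi$ lists the indicators of two disjoint events of positive probability and $M=\mathrm{diag}(1,0)$, then $g_M$ vanishes on the second event and is not admissible. Their route therefore requires an approximating family in $\G$. The triangle inequality removes both the formula and the family, and it treats singular and nonsingular matrices alike.

\paragraph{Where convexity matters.} The proof of Theorem~\ref{thm:main}, like the original one, does not use the convexity, monotonicity or semicontinuity of $\Phi$. These properties serve to produce a self-consistent matrix, as Proposition~\ref{prop:exist} shows.

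\appendix
\section{Proofs}\label{app:proofs}

The results are proved in the order in which they were stated.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g\in\G$ and $M\in\Sp$. Under $g$, the ratio $h_M/g$ has mean $Z(M)$ and second moment $\tr\{MS(g)\}=\tr\{MC(g)\}+m^\top Mm$. So \eqref{eq:Lambda} reads
\begin{equation}\label{eq:id}
\Lambda(M)\ =\ \inf_{C\in\Sp}\Big(\Phi(C)-\tr\big[M\{C-C(g)\}\big]\Big)\ -\ \Var_g(h_M/g).
\end{equation}
Taking $C=C(g)$ gives \eqref{eq:weak}. For $(g,M)=(g^\star,M^\star)$, the ratio is constant and the infimum is $\Phi\{C(g^\star)\}$ by the definition of a subgradient. Thus \eqref{eq:weak} is an equality at this pair, which gives \eqref{eq:strong}.

For $M,N\in\Sp$ and $t\in(0,1)$, the $\R^2$-valued function $u:=(\sqrt{1-t}\,h_M,\sqrt t\,h_N)$ has length $h_{(1-t)M+tN}$, so
\[
Z\{(1-t)M+tN\}^2\ =\ \Big(\int\|u\|\Big)^2\ \ge\ \Big\|\int u\Big\|^2\ =\ (1-t)\,Z(M)^2+t\,Z(N)^2 .
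\]
Thus $Z^2$ is concave. The rest of \eqref{eq:Lambda} is an infimum of affine functions of $M$, so $\Lambda$ is concave.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stab}]
Take $M=M^\star$ and $C=C(g)$ in \eqref{eq:id}, and use $\Lambda(M^\star)=\Phi\{C(g^\star)\}$ and $\Var_g(h_{M^\star}/g)=Z(M^\star)^2\int(g^\star-g)^2/g$. Uniqueness follows because $Z(M^\star)>0$.
\end{proof}

The two remaining proofs use the following facts. The function $Z$ is continuous, since $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$ gives $|Z(M)-Z(N)|\le\|M-N\|^{1/2}Z(I)$. The set $\U$ contains $Z(I)^2I$, since $\|M\|\le\tr M$ on $\Sp$, and it satisfies $\U+\Sp\subset\U$. Finally, any $S\in\U$ satisfies $S\succeq mm^\top$, because the choice $M=vv^\top$ gives
\begin{equation}\label{eq:rank}
v^\top Sv\ \ge\ \Big(\int f\,|v^\top\psi|\Big)^2\ \ge\ (v^\top m)^2,\qquad v\in\R^K.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
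For $g\in\G$ we have $\tr\{MS(g)\}-Z(M)^2=\Var_g(h_M/g)\ge0$, so $S(g)\in\U$. Conversely, fix $S\in\U$ and consider $F(M):=2Z(M)-\tr(MS)$ on $\Sp$.

\emph{Maximiser.} Let $P$ be the orthogonal projection onto the range of $S$, and choose $c>0$ with $S\succeq cP$. By \eqref{eq:rank}, applied to a basis of $\ker S$, we have $f\psi=Pf\psi$ almost everywhere. Hence $F(M)=F(PMP)$. On the closed cone of $M\in\Sp$ with $M=PMP$, the continuous function $F$ is at most $2Z(I)\|M\|^{1/2}-c\|M\|$. It follows that $F$ has a maximiser $M$ on $\Sp$. Since $F(tI)>0$ for small $t>0$, we have $Z(M)>0$.

\emph{Scale.} The function $t\mapsto F(t^2M)=2tZ(M)-t^2\tr(MS)$ on $(0,\infty)$ is maximal at $t=1$. Therefore $Z(M)=\tr(MS)\ge Z(M)^2$, and $Z(M)\le1$.

\emph{Domination.} For $v\in\R^K$ and $t>0$, the inequality $F(M+tvv^\top)\le F(M)$ can be written
\[
\int\frac{2f^2(v^\top\psi)^2}{h_{M+tvv^\top}+h_M}\ \le\ v^\top Sv .
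\]
Let $t\downarrow0$ and multiply by $Z(M)\le1$. By monotone convergence, $\int f^2(v^\top\psi)^2/g_M\le v^\top Sv$. Taking for $v$ the coordinate vectors shows that $g_M\in\G$, and the inequality for all $v$ is $S(g_M)\preceq S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The function $\Psi(S):=\Phi(S-mm^\top)$ is finite and nondecreasing on $\U$. By Proposition~\ref{prop:dom}, its infimum on $\U$ equals $\inf_{g\in\G}\Phi\{C(g)\}$. Under (A4) it attains this infimum on the nonempty closed set $\U$, and Proposition~\ref{prop:dom} applied to a minimiser proves (a).

Now let $g^\star$ be optimal, so that $S^\star:=S(g^\star)$ minimises $\Psi$ on the convex set $\U$. In case (b), differentiating along segments shows that the gradient $M$ satisfies
\begin{equation}\label{eq:foc}
\tr(MS^\star)\ \le\ \tr(MS)\qquad\text{for all }S\in\U .
\end{equation}
In case (c) we use \cite[Thm.~27.4]{Roc70}: if a proper convex function attains its minimum over a convex set at $x$, and the relative interiors of this set and of the domain of the function meet, then some subgradient $y$ at $x$ satisfies $\langle y,x'-x\rangle\ge0$ for all $x'$ in the set. Since $S^\star+I$ is interior both to $\U$ and to the domain of $\Psi$, some $M\in\partial\Phi\{C(g^\star)\}$ satisfies \eqref{eq:foc}.

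In both cases, taking $S=S^\star+vv^\top$ in \eqref{eq:foc} gives $M\in\Sp$. For $\varepsilon>0$ and $N:=M+\varepsilon I$ we have $h_N\ge\sqrt\varepsilon\,f\|\psi\|$, so $g_N\in\G$ by (A1), and
\[
\tr(MS^\star)\ \le\ \tr\{MS(g_N)\}\ \le\ \tr\{NS(g_N)\}\ =\ Z(N)^2\ \longrightarrow\ Z(M)^2\qquad\text{as }\varepsilon\to0 .
\]
Thus $\Var_{g^\star}(h_M/g^\star)=0$, so $h_M=Z(M)\,g^\star$ almost everywhere on $\{g^\star>0\}$. Both sides vanish almost everywhere on $\{g^\star=0\}$, and (b) follows.

In case (c), if $Z(M)$ were zero, we would have $\tr\{MC(g^\star)\}\le\tr(MS^\star)=0$. The subgradient inequality at $C=0$ would then give $\Phi(0)\ge\Phi\{C(g^\star)\}$, which is excluded. So $Z(M)>0$, $g^\star=g_M$ almost everywhere, and $M$ is self-consistent.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALSCB15} G.~Alain, A.~Lamb, C.~Sankar, A.~Courville and Y.~Bengio. Variance reduction in SGD by distributed importance sampling. arXiv:1511.06481, 2015.

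\bibitem{AK06} F.~Albiac and N.~J.~Kalton. \emph{Topics in Banach Space Theory}. Springer, 2006.

\bibitem{BM26} J.~Beh and J.~Morio. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831, 2026.

\bibitem{Bet89} J.~Bethel. Sample allocation in multivariate surveys. \emph{Survey Methodology}, 15:47--57, 1989.

\bibitem{Chr87} J.~R.~Chromy. Design optimization with multiple objectives. In \emph{Proceedings of the Survey Research Methods Section}. American Statistical Association, 1987.

\bibitem{HLP52} G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya. \emph{Inequalities}, 2nd edition. Cambridge University Press, 1952.

\bibitem{IAJ23} H.~Imberg, M.~Axelson-Fisk and J.~Jonasson. Optimal subsampling designs. arXiv:2304.03019, 2023.

\bibitem{KM53} H.~Kahn and A.~W.~Marshall. Methods of reducing sample size in Monte Carlo computations. \emph{Journal of the Operations Research Society of America}, 1:263--278, 1953.

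\bibitem{LM25} F.~Llorente and L.~Martino. Optimality in importance sampling: a gentle survey. arXiv:2502.07396, 2025.

\bibitem{Mau74} B.~Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque}, 11, 1974.

\bibitem{RC04} C.~P.~Robert and G.~Casella. \emph{Monte Carlo Statistical Methods}, 2nd edition. Springer, 2004.

\bibitem{Roc70} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}
\end{document}
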